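# Hamilton-Laceable Graphs with 4n/3 + O(1) Edges and the Limit of a Min-Max Theorem for Restricted 2-Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Takazawa proved a min-max formula for the 2-matchings of a bipartite graph that contain no 2-factor on any prescribed vertex set, assuming that these sets induce Hamilton-laceable graphs. We determine, up to an additive constant, how sparse the induced subgraphs in this theorem can be.

Let $l_t$ be the least number of edges in a Hamilton-laceable graph with $t$ vertices in each color class. In 1980, Simmons showed that $\lfloor 8t/3\rfloor\le l_t\le 3t-1$. We prove that
$$8t/3<l_t<8t/3+9\qquad\text{for every } t\ge4.$$
We also prove that, for every bipartite graph $H$ with a 2-factor, $2t\ge 6$ vertices, and fewer than $8t/3$ edges, Takazawa's formula fails on an instance with at most two prescribed sets, each inducing $H$. Thus, among subgraphs that have a 2-factor, no condition on their isomorphism types can replace Hamilton-laceability and lower the minimum number of edges by more than eight.

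## 1 Introduction

A Hamilton cycle is a 2-factor that does not close up on any proper vertex subset. Imposing this requirement on selected subsets only gives relaxations of the Hamilton cycle problem, some of which are within the reach of matching theory.

All graphs in this paper are finite and simple. In a graph $G=(V,E)$, a set $F\subseteq E$ is a *2-matching* if all degrees in $(V,F)$ are at most two, and a *2-factor* if they all equal two. For a family $\mathcal U$ of nonempty vertex sets, a 2-matching is *$\mathcal U$-free* if it contains no 2-factor of the induced subgraph $G[U]$ for any $U\in\mathcal U$. The color classes of a bipartite graph are written $V^+$ and $V^-$.

**Definition 1** (Simmons [8])**.** A bipartite graph with $|V^+|=|V^-|$ is *Hamilton-laceable* if every $u\in V^+$ and every $v\in V^-$ are the ends of a Hamilton path.

For $X\subseteq V$, put $\bar X=V\setminus X$. Call a component *trivial* if it is a single vertex or a single edge. Let $c(\bar X)$ count the components of $G[\bar X]$ that are trivial or have their vertex set in $\mathcal U$.

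**Theorem 2** (Takazawa [11, Theorem 4])**.** *If $G$ is bipartite and every member of $\mathcal U$ induces a Hamilton-laceable graph, then*
$$\max\{|F| : F\text{ is a }\mathcal U\text{-free 2-matching}\}=\min\{|V|+|X|-c(\bar X) : X\subseteq V\}.\tag{1}$$

We have stated the theorem with all singletons and adjacent pairs added to $\mathcal U$, which puts no constraint on $F$.

Hamilton-laceability survives the addition of edges between the color classes, so Takazawa [11, §2] asked for examples with as few edges as possible. We study this question together with a second one: can a different hypothesis on the graphs $G[U]$ extend (1) to substantially sparser graphs?

### 1.1 Previous Work

Theorem 2 generalizes Király's formula [4] for square-free 2-matchings in bipartite graphs. That problem has a second formula by Frank [1] and algorithms by Hartvigsen [2] and Pap [6]. Takazawa [12] later treated higher degree bounds under an expansion condition on the whole instance. Iwamasa, Kobayashi, and Takazawa [3] gave algorithms in general graphs for certain edge-disjoint forbidden subgraphs. Those two papers do not restrict the isomorphism types of the forbidden subgraphs alone.

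The nonbipartite counterpart of the first question is classical. Moon [5] showed that the least number of edges in a Hamilton-connected graph on $n\ge4$ vertices is $\lceil 3n/2\rceil$, the value forced by minimum degree three. A Hamilton-laceable graph, however, may have vertices of degree two.

Let $l_t$ be the least number of edges in a Hamilton-laceable graph on $2t$ vertices. Simmons [9], as quoted in [11, §2], proved that
$$3t-\lceil t/3\rceil\le l_t\le 3t-1.\tag{2}$$
We use the upper bound for $t\ge3$. Simmons returned to edge-extremal questions in [10], giving partial answers on how far from $3t$ edges the extremal graphs can lie. We have not had access to the full texts of [9, 10]. We know of no earlier construction with $(8/3+o(1))t$ edges.

### 1.2 Our Contribution

Our main theorem reduces the linear gap in (2) to a constant.

**Theorem 3.** *For every $t\ge4$,*
$$\frac{8t}3<l_t<\frac{8t}3+9 .$$
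*If $t$ is divisible by $9$, then $l_t\le 8t/3+6$.*

Hence the bipartite analogue of Moon's value is $4n/3+O(1)$ for even $n$. The lower bound in (2) has the correct leading term, although it is not attained for any $t\ge4$. We do not determine the exact value of $l_t$.

The construction subdivides a hexagonal lattice on a cylinder, so that nearly a third of the vertices have degree two. The lattice consists of six long paths joined by rungs. Prescribing the two ends of a Hamilton path disturbs at most two of the six, and the other four prevent any cycle from closing.

For the second question, note that a set $U$ constrains $F$ only if $G[U]$ has a 2-factor.

**Definition 4.** A *pattern* is a bipartite graph with a 2-factor. A pattern $H$ is *valid* if (1) holds for every bipartite graph $G$ and every family $\mathcal U$ whose members all induce copies of $H$.

**Theorem 5.** *Let $t\ge3$. No pattern with $2t$ vertices and fewer than $8t/3$ edges is valid. For each such pattern, (1) fails on an instance with $|\mathcal U|\le2$.*

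A Hamilton-laceable graph with $t\ge2$ has a Hamilton cycle, so it is a valid pattern by Theorem 2. We obtain the following.

**Corollary 6.** *For $t\ge4$, the least number $p_t$ of edges in a valid pattern on $2t$ vertices satisfies*
$$8t/3\le p_t\le l_t<8t/3+9.$$
*In particular, $l_t-p_t\le 8$.*

The corollary concerns formula (1) for families that may overlap. It does not address other formulas, or hypotheses that restrict the overlaps.

### 1.3 Organization of the Paper

In §2 we prove the lower bound of Theorem 3 and give two operations that preserve Hamilton-laceability. Section 3 contains the construction and the upper bound. Theorem 5 is proved in §4. In §5 we treat color classes whose sizes differ by one.

## 2 Vertices of Degree Two

This section studies how vertices of degree two can be placed. For distinct vertices $u$ and $v$, a *$u$–$v$ cover* is an edge set with degree one at $u$ and $v$ and degree two at all other vertices. It consists of a $u$–$v$ path and possibly some cycles. A bipartite graph is *coverable* if it has a $u$–$v$ cover for all $u\in V^+$ and $v\in V^-$.

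The next lemma gives the leading term of Simmons' lower bound, in a form that we also need in §4.

**Lemma 7.** *Let $H$ be a coverable pattern on $2t\ge6$ vertices, and let $T$ be its set of vertices of degree two. If $T$ is independent, then $|E(H)|\ge 8t/3$. If equality holds, then $|T|=2t/3$, and every vertex outside $T$ has degree three and exactly one neighbor in $T$.*

*Proof.* Since $H$ has a 2-factor, both color classes have size $t$ and all degrees are at least two.

Suppose that a vertex $a$ has two neighbors $w,w'\in T$. Choose a third vertex $v$ of their color. An $a$–$v$ cover must contain both $aw$ and $aw'$, a contradiction.

Thus every vertex has at most one neighbor in $T$. As $T$ is independent, $2|T|\le 2t-|T|$. Therefore
$$2|E(H)|\ge 6t-|T|\ge 16t/3 .$$
The last assertion describes the equality case of these inequalities. □

**Proposition 8.** *For $t\ge4$, we have $l_t>8t/3$.*

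*Proof.* Let $H$ be Hamilton-laceable on $2t$ vertices, and let $T$ be as above. Suppose that $w,w'\in T$ are adjacent, with other neighbors $a$ and $b$, respectively. Then $a$ and $b$ have opposite colors, and a Hamilton $a$–$b$ path must equal $a\,w\,w'\,b$. This is impossible, so $T$ is independent and Lemma 7 applies.

Suppose that $|E(H)|=8t/3$. Then $t\ge6$, and $K=H-T$ is a union of disjoint even cycles with $4t/3$ vertices in total.

Let $u,v\in V(K)$ have opposite colors. A $u$–$v$ cover of $H$ consists of all edges meeting $T$ and a perfect matching of $K-u-v$. No such matching exists if $u$ and $v$ lie on different cycles, so $K$ is a single cycle. The matching is then unique. Consequently, every such $u$–$v$ cover is a Hamilton path.

Choose $w\in T$. The cycle $K$ has at least four vertices of the color opposite to $w$, so one of them, say $u$, is not adjacent to $w$. Let $P$ be a Hamilton path from $u$ to $w$, and let $aw$ be the edge at $w$ that $P$ omits. Since $a\ne u$, the vertex $a$ has a predecessor $v$ on $P$. As $w$ is the only neighbor of $a$ in $T$, we have $v\in V(K)$.

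We now use a variant of Pósa's rotation [7]. Adding $aw$ to $P$ and deleting $va$ gives a $u$–$v$ cover that contains a cycle, a contradiction. □

The following operations let us adjust the number of vertices.

**Lemma 9.** *For $i=1,2$, let $H_i$ be Hamilton-laceable with $2t_i\ge6$ vertices and $m_i$ edges. Let $w_i$ be a vertex of degree two in $H_i$, with neighbors $a_i$ and $b_i$.*

(i) *Contracting the path $a_1w_1b_1$ in $H_1$ to one vertex, and merging parallel edges, gives a Hamilton-laceable graph with $2(t_1-1)$ vertices and at most $m_1-2$ edges.*

(ii) *Identifying $a_1$ with $a_2$ and $b_1$ with $b_2$ in the disjoint union of $H_1-w_1$ and $H_2-w_2$ gives a Hamilton-laceable graph with $2(t_1+t_2-2)$ vertices and $m_1+m_2-4$ edges.*

*Proof.* (i) Represent the new vertex by $a_1$. A Hamilton path of $H_1$ whose ends differ from $w_1$ contains $a_1w_1b_1$, and so it contracts to a Hamilton path.

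(ii) Call the identified vertices $a$ and $b$, and name the colors so that $a,b\in V^-$. Let $u\in V^+$ and $v\in V^-$. By symmetry, assume that $u$ lies in $H_1$.

Suppose that $v$ also lies in $H_1$. A Hamilton $u$–$v$ path of $H_1$ contains $aw_1b$. Replace this subpath by the path obtained from a Hamilton cycle of $H_2$ by deleting $w_2$.

Otherwise, a Hamilton $v$–$w_2$ path of $H_2$ gives a Hamilton path of $H_2-w_2$ from $v$ to one of $a,b$, say $b$. A Hamilton $u$–$a$ path of $H_1$ ends with $b,w_1,a$, and so gives a Hamilton $u$–$b$ path of $H_1-w_1-a$. The union of these two paths is the required path. □

## 3 A Sparse Construction

In this section we prove the following theorem and deduce the upper bound of Theorem 3.

**Theorem 10.** *For every $k\ge1$, there is a Hamilton-laceable graph $G_k$ with $18k$ vertices and $24k+6$ edges.*

### 3.1 Graph Description

Put $N=2k$. We first define an auxiliary graph $W$.

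For each $j\in\mathbf Z_6$, take a path $z_j(0),z_j(1),\dots,z_j(N)$, called *lane $j$*. Whenever $x+j$ is even, add a *middle vertex* $w_j(x)$ adjacent to $z_{j-1}(x)$ and $z_j(x)$. The path
$$z_{j-1}(x),\ w_j(x),\ z_j(x)$$
is a *rung*. We say that $z_j(x)$ and $w_j(x)$ have *column* $x$ and *index* $j$. Column $0$ is on the left and column $N$ is on the right.

The lane vertex $z_j(x)$ is a *tail* if $x+j$ is even, and a *head* otherwise. Direct each lane edge from its tail to its head. Direct each rung from its head $z_{j-1}(x)$, through its middle vertex, to its tail $z_j(x)$. Along each lane, rightward and leftward arcs alternate. See Figure 1.

```
column   0   1   2   3   4
         ^       ^       ^
lane 5   h<--t-->h<--t-->h
             ^       ^
lane 4   t-->h<--t-->h<--t
         ^       ^       ^
lane 3   h<--t-->h<--t-->h
             ^       ^
lane 2   t-->h<--t-->h<--t
         ^       ^       ^
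lane 1   h<--t-->h<--t-->h
             ^       ^
lane 0   t-->h<--t-->h<--t
```

Figure 1: The graph $W$ for $k=2$, with heads h and tails t. Each vertical arrow is a rung of two edges. The top arrows lead to lane 0.

The undirected graph $G_k$ is obtained from $W$ in two steps.

1. Contract each of the six rungs in columns $0$ and $N$ to one vertex. This gives three *left terminals* and three *right terminals*.
2. Add three *hubs*: $q_L$ adjacent to the left terminals, $q_R$ adjacent to the right terminals, and $q_0$ adjacent to all six terminals.

Let $V^+$ consist of the terminals, the remaining lane vertices in even columns, and the middle vertices in odd columns. Let $V^-$ consist of the other vertices. This is a bipartition, with
$$|V^+|=6+6(k-1)+3k=9k,\qquad |V^-|=6k+3(k-1)+3=9k .$$
There are $12k$ lane edges, $6(2k-1)$ rung edges, and $12$ hub edges, for a total of $24k+6$.

We represent a terminal in $W$ by either lane vertex of its rung. The definitions give the following rule.

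> **Color rule.** A head or a middle vertex is in $V^+$ exactly when its index is odd. A tail is in $V^+$ exactly when its index is even.

The maps
$$\sigma: z_j(x)\mapsto z_j(N-x),\qquad \rho: z_j(x)\mapsto z_{1-j}(x)$$
induce color-preserving automorphisms of $G_k$. The map $\sigma$ exchanges left and right and preserves heads and tails. The map $\rho$ preserves columns and exchanges heads and tails.

### 3.2 Proof for Hamilton-Laceability

Let $F_0$ consist of all rung arcs and all rightward lane arcs of $W$. It forms three disjoint directed paths that cover $W$. They run from the three heads in column $0$ to the three tails in column $N$.

Let $y$ represent a vertex of $G_k$ other than a hub. Define its *switching path* $Q(y)$ as follows.

- If $y=z_j(x)$ is a head, $Q(y)$ follows lane $j$ from $y$ to $z_j(0)$.
- If $y=w_j(x)$, then $Q(y)$ goes to $z_j(x)$ and follows lane $j$ to $z_j(0)$.
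- If $y=z_j(x)$ is a tail, $Q(y)$ follows lane $j$ from $y$ to $z_j(N)$.

If $Q(y)$ has an edge, then its first edge is in $F_0$ and its edges lie alternately inside and outside $F_0$.

We use edge sets of three forms, where $\triangle$ denotes symmetric difference:

- **(A)** $F=F_0\triangle Q(v)$.
- **(B)** $F=F_0\triangle Q(u)\triangle Q(v)$, where $u$ and $v$ have different indices.
- **(C)** $F=F_0\triangle Q$, where $Q$ is the part of a lane between a tail $u$ and a head $v$ to its right.

The vertex $v$, and $u$ when present, are *prescribed*. A *slot* is a vertex of degree one in $F$ that is not prescribed. The slots of $F_0$ are the six ends of its paths.

**Lemma 11.** *Let $F$ have one of the forms* (A)–(C).

(i) *Prescribed vertices have degree one, and all other vertices have degree one or two. In form* (C), *the slots are those of $F_0$. In forms* (A) *and* (B), *they are obtained from those of $F_0$ by changing the status, slot or not, of the last vertex of each switching path.*

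(ii) *Every vertex has in-degree at most one. A vertex has out-degree two only if it is the tail of the rung of a prescribed middle vertex.*

(iii) *The union of $F$ and all rung arcs has no directed cycle. Moreover, $F$ is a union of disjoint paths covering $W$.*

*Proof.* (i) The two switching paths in form (B) are vertex-disjoint. Switching along an alternating path changes degrees only at its ends. If $Q(y)$ has an edge, the degree of $y$ falls from two to one, and the last vertex of $Q(y)$ gains or loses its only lane edge. If $Q(y)$ has no edge, then $y$ was a slot of $F_0$ and is now prescribed. In form (C), both $u$ and $v$ have degree two in $F_0$, and $Q$ is alternating with its first and last edges in $F_0$.

(ii) Middle vertices and tails have in-degree one in $W$. Middle vertices and heads have out-degree one in $W$. Finally, a lane vertex meets two lane edges of $F$ only if it is $z_j(x)$ for a prescribed $w_j(x)$, and that vertex is a tail.

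(iii) A directed cycle alternates between lane arcs and rungs, and each rung increases the lane index by one. Thus the cycle has the same number $r\ge1$ of arcs in each lane. At least four lanes contain only rightward arcs of $F$. The total change of column along the cycle is therefore at least $4r-2r>0$, which is impossible.

By (ii), every cycle of $F$ would be directed. Hence $F$ has no cycle, and (i) completes the proof. □

All slots lie in columns $0$ and $N$, so we speak of *left* and *right* slots. By (ii), a path of $F$ with an end of in-degree zero is directed away from that end.

The rungs in columns $0$ and $N$ are contained in $F$. Contracting them turns the paths of $F$ into disjoint paths, possibly single vertices, that cover all of $G_k$ except the hubs. A slot becomes a terminal at the corresponding end of its path, where the path can be extended to a hub.

**Lemma 12.** *Let $F$ have form* (B) *or* (C). *Suppose that $u$ and $v$ lie on different paths of $F$, and that there are six slots, at least two on each side. Suppose also that there are three slots on each side, or that some path joins a left slot to a right slot. Then $G_k$ has a Hamilton $u$–$v$ path.*

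*Proof.* There are four paths: $S_u$ and $S_v$, containing $u$ and $v$, and two others, $A$ and $B$. It suffices to arrange them in a chain from $u$ to $v$ so that one junction joins two left slots and another joins two right slots. We then put $q_L$ and $q_R$ at these junctions and $q_0$ at the third.

Suppose that some path, say $A$, has a slot on each side. The other four slots do not all lie on one side. Hence a slot of $B$ lies opposite to the slot of one of $S_u,S_v$, say $S_u$. Join each of these two slots to the slot of $A$ on its side. Then $S_u,A,B,S_v$ is a suitable chain.

Otherwise there are three slots on each side, and each of $A,B$ has both its slots on one side. Then $A$ and $B$ use opposite sides, and so do $S_u$ and $S_v$. Name $A$ and $B$ so that $A$ uses the side of $S_u$. Again $S_u,A,B,S_v$ is a suitable chain. □

*Proof of Theorem 10.* Let $u$ and $v$ be vertices of $G_k$ of opposite colors. We first dispose of two special situations.

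Suppose that one of them, say $u$, is a hub. Using $\sigma$ and $\rho$, assume that $u\in\{q_0,q_R\}$ and that $v$ is a head or a middle vertex. Since $v\in V^+$, its index is odd. Form (A) then has two left slots and three right slots, and so consists of three paths. The left slots both have in-degree zero, so they lie on different paths. Join them through $q_L$. Two paths remain, and their ends are $v$ and the three right slots. Join these paths at right slots through the hub in $\{q_0,q_R\}\setminus\{u\}$, and append $u$ at the last slot.

Suppose next that $uv$ is a rung edge. The three paths of $F_0$, joined through $q_R$, $q_L$, and $q_0$, form a Hamilton cycle containing $uv$. Deleting $uv$ gives the required path.

In all remaining situations, $u$ and $v$ are represented in different rungs of $W$. Name them so that $v$ is a lane vertex unless both are middle vertices. Using $\sigma$ and $\rho$, we may assume that:

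- the column of $u$ is at most the column $x$ of $v$; and
- $v$ is a head, or both $u$ and $v$ are middle vertices.

We verify the hypotheses of Lemma 12 in two cases.

**Case 1: $u$ is a head or a middle vertex.** By the color rule, the indices of $u$ and $v$ have different parities. Use form (B). On the left, one odd lane loses its slot and one even lane gains a slot. The right slots do not change. Hence there are three slots on each side, and it remains to show that $u$ and $v$ lie on different paths.

Let $y=v$ if $v$ is a head, and otherwise let $y$ be the tail of the rung of $v$. Let $R$ be the directed path of $F_0$ from $y$ to a right slot. All switched lane edges lie within columns $0,\dots,x$, and $R$ contains no prescribed middle vertex. Therefore $R\subseteq F$. If $v$ is a head, then $R$ is the whole path of $F$ containing $v$, and we are done.

Now let $u$ and $v$ be middle vertices, and suppose that they are the ends of one path $P$. Both have out-degree zero, so $P$ consists of two directed paths leaving a vertex of out-degree two. This vertex is not $y$, because $R$ joins $y$ to a slot. By Lemma 11(ii), it is the tail of the rung of $u$. The directed path from this tail to $u$, together with the rung arc leaving $u$, is a directed cycle. This contradicts Lemma 11(iii).

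**Case 2: $u$ is a tail.** Then $v$ is a head. As $u$ and $v$ are lane vertices of opposite colors, the column of $u$ is strictly less than $x$. By the color rule, their indices have the same parity. Use form (C) if the indices are equal, and form (B) otherwise. By Lemma 11(ii), all paths of $F$ are directed.

Let $j$ be the index of $v$. Lanes $j+1$, $j+3$, and $j+5$ are not switched. Hence, on the path starting at $v$, every odd-numbered lane arc points right. This path never enters a column smaller than $x$, so it does not contain $u$.

In form (C), there are three slots on each side. In form (B), there are two possibilities.

- **Both indices are odd.** The left slots are two heads. The right slots are three tails and one head. Three paths end at the right tails, and at most two of them start at $v$ or at the right head. So one of them starts at a left slot.
- **Both indices are even.** The left slots are three heads and one tail. The right slots are two tails. Three paths start at the left heads, and at most two of them end at $u$ or at the left tail. So one of them ends at a right slot.

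Thus Lemma 12 applies in every case. □

### 3.3 Graphs of Every Even Order

*Proof of Theorem 3.* The lower bound is Proposition 8, and the assertion for multiples of $9$ is Theorem 10. For $4\le t\le29$, inequality (2) gives $l_t\le3t-1<8t/3+9$.

Let $t\ge30$. Choose $k\ge3$ so that $i=|t-9k|\le4$. The graph $G_k$ has $3(2k-1)$ middle vertices. They have degree two and pairwise disjoint neighborhoods.

If $t=9k-i$, apply Lemma 9(i) at $i$ middle vertices. This gives
$$l_t\le 24k+6-2i=\frac{8t}{3}+6+\frac{2i}{3}\le\frac{8t+26}{3}.$$

If $t=9k+i$ with $i\ge1$, inequality (2) provides a Hamilton-laceable graph with $2(i+2)$ vertices and at most $3i+5$ edges. Its average degree is less than three, so it has a vertex of degree two. Combining it with $G_k$ by Lemma 9(ii) gives
$$l_t\le 24k+3i+7=\frac{8t}{3}+7+\frac i3\le\frac{8t+25}{3}.$$
Both bounds are less than $8t/3+9$. □

## 4 Failure of the Min-Max Formula

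We now show that (1) fails for every pattern on $2t\ge6$ vertices with fewer than $8t/3$ edges. Let $c_0(\bar X)$ be the number of trivial components of $G[\bar X]$.

**Lemma 13.** *Let $G=(V,E)$ be a graph and $X\subseteq V$.*

(i) *If $G$ has a 2-factor, then $c_0(\bar X)\le|X|$.*

(ii) *If $G$ has an $x$–$y$ cover with $x\in X$ and $y$ in a nontrivial component of $G[\bar X]$, then $c_0(\bar X)\le|X|-1$.*

*Proof.* In both cases, the given edge set has at least two edges between each trivial component and $X$. Its degree sum over $X$ is $2|X|$ in (i) and $2|X|-1$ in (ii). □

*Proof of Theorem 5.* Let $H$ be a pattern with $2t\ge6$ vertices and fewer than $8t/3$ edges, and fix a bipartition of $H$. We construct $G$ and $\mathcal U$ such that $G$ has no $\mathcal U$-free 2-factor, but
$$c(\bar X)\le|X|\qquad\text{for every }X\subseteq V.\tag{3}$$
The left side of (1) is then less than $|V|$, while the right side is at least $|V|$.

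**Case 1: $H$ is not coverable.** Choose $u,v$ of opposite colors such that $H$ has no $u$–$v$ cover. Form $G$ by adding a disjoint 4-cycle $y\,z\,y'\,z'$ and the edges $uz$ and $vy$. Then $G$ is bipartite and has a 2-factor. Put $\mathcal U=\{V(H)\}$.

A 2-factor of $G$ contains both edges of the cut $\{uz,vy\}$ or neither. If it contained both, it would restrict to a $u$–$v$ cover of $H$. So it contains neither, and it is not $\mathcal U$-free.

If $V(H)$ is not the vertex set of a component of $G[\bar X]$, then (3) follows from Lemma 13(i). Otherwise $y,z\in X$, and $G[\bar X]$ has at most two components. Again (3) holds.

**Case 2: $H$ is coverable.** Then $H$ is connected. By Lemma 7, it has adjacent vertices $w,w'$ of degree two. Let $a$ and $b$ be their respective other neighbors, and put $P=\{a,w,w',b\}$. An $a$–$b$ cover contains the path $a\,w\,w'\,b$, and the rest of the cover is a 2-factor of $H-P$.

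Form $G$ from two copies of $H$ by identifying their copies of $H[P]$. Let $U_1,U_2$ be the vertex sets of the two copies, and put
$$\mathcal U=\{U_1,U_2\},\qquad Z_i=U_i\setminus P\quad(i=1,2).$$
The graph $G$ is connected and bipartite, each $U_i$ induces $H$, and each $Z_i$ is nonempty. Combining 2-factors of $G[U_1]$ and $G[Z_2]$ shows that $G$ has a 2-factor.

Let $F$ be any 2-factor of $G$. Each $Z_i$ has equally many vertices of both colors. All edges leaving $Z_i$ end at $a$ or $b$, and these two vertices have opposite colors. Comparing the degree sums of the two color classes of $Z_i$ shows that $F$ has as many edges from $a$ to $Z_i$ as from $b$ to $Z_i$.

Since $aw\in F$, the vertex $a$ has only one further edge in $F$. Hence, for some $i$, no edge of $F$ leaves $Z_i$. Then $F$ contains a 2-factor of $G[U_{3-i}]$, so it is not $\mathcal U$-free.

It remains to check (3). If neither $U_i$ is the vertex set of a component of $G[\bar X]$, use Lemma 13(i). Otherwise, assume that $U_1$ is. Then $U_2$ is not, so $c(\bar X)=c_0(\bar X)+1$. Moreover, $X\subseteq Z_2$, and $X\neq\emptyset$ because $G$ is connected.

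Choose $x\in X$ and a vertex $y\in P$ of the opposite color. An $x$–$y$ cover of $G[U_2]$, together with a 2-factor of $G[Z_1]$, is an $x$–$y$ cover of $G$. Lemma 13(ii) now gives (3). □

## 5 The Unbalanced Case

Simmons' notion also applies when $|V^+|=t$ and $|V^-|=t+1$. In that case, every two distinct vertices of $V^-$ must be the ends of a Hamilton path. The minimum number of edges is recorded in [11, §2] as $3t+1$. With the definition as stated there, it is one less.

**Proposition 14.** *For $t\ge2$, the least number of edges in a Hamilton-laceable graph with $|V^+|=t$ and $|V^-|=t+1$ is $3t$.*

*Proof.* Suppose that some $x\in V^+$ has at most two neighbors. Choose two vertices of $V^-$ that include all of them. A Hamilton path between these two vertices passes through $x$, so it has only three vertices, a contradiction. Hence there are at least $3t$ edges.

For the construction, take $V^+=\{x_1,\dots,x_t\}$ and $V^-=\{y_0,\dots,y_t\}$. Join $x_i$ to $y_j$ whenever $i,j\ge1$ and $|i-j|\le1$, and join $y_0$ to $x_1$ and $x_t$. There are $3t$ edges.

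For $1\le i\le j\le t$, the vertices with subscripts $i,\dots,j$ induce a ladder. Following its outer boundary gives a Hamilton path $L_{i,j}$ of this ladder between $x_i$ and $y_i$. When $i=j$, this path is a single edge.

To join $y_i$ to $y_j$ for $1\le i<j$, follow $L_{i,j-1}$ from $y_i$ to $x_i$, and continue with
$$y_{i-1},x_{i-1},\dots,y_1,x_1,\ y_0,\ x_t,y_t,x_{t-1},y_{t-1},\dots,x_j,y_j .$$
To join $y_0$ to $y_j$, follow $y_0,x_1,y_1,\dots,x_{j-1},y_{j-1},x_j$ and then $L_{j,t}$. □
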